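\documentclass{article}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}

\newcommand{\ba}{\mathbf a}
\newcommand{\bc}{\mathbf c}
\newcommand{\bd}{\mathbf d}
\newcommand{\be}{\mathbf e}
\newcommand{\bg}{\mathbf g}
\newcommand{\bv}{\mathbf v}
\newcommand{\bI}{\mathbf I}
\newcommand{\bJ}{\mathbf J}
\newcommand{\cJ}{\mathcal J}

\title{A Sign Argument for the Lipschitz Continuity\\ of Smooth Tchebycheff Solutions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
In multi-objective reinforcement learning, sweeping over preferences is reliable only if nearby preferences select nearby return vectors.
Kubo, Nakanishi and Ishii proved this for smooth Tchebycheff scalarization in tabular Markov decision processes: the optimal return vector is unique, and it is Lipschitz in the preference when all weights are at least $\delta$.
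Their proof rests on strong convexity and two second-derivative estimates.
We give a proof that needs no curvature information.
It takes the logarithm of the gradient and compares signs along a single direction, and it yields uniqueness and Lipschitz continuity together.
It also improves the theorem.
For a fixed process and utopia point, the earlier constant is exponential in $1/\tau$, where $\tau$ is the smoothing parameter.
Ours is $O(1/\delta+\tau/\delta^2)$, and an example shows that this order is optimal.
\end{abstract}

\section{Introduction}

Multi-objective reinforcement learning (MORL) evaluates a policy by a vector of returns and seeks the Pareto-optimal trade-offs among them~\cite{roijers}.
A \emph{preference-conditioned} method selects one trade-off for each weight vector $\omega$.
With linear scalarization the selection can jump from one vertex of the attainable set to another, so a fine grid of preferences may miss most of the Pareto front.

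The smooth Tchebycheff (STCH) scalarization of Lin et al.~\cite{lin} avoids such jumps.
The main theorem of Kubo, Nakanishi and Ishii~\cite[Theorem~2.3]{kubo} states that, in a finite discounted multi-objective Markov decision process (MOMDP), the STCH-optimal return vector $\bJ^\omega$ is a Lipschitz function of $\omega$ on
\[
\Omega^m_\delta:=\Bigl\{\omega\in\mathbb R^m:\ \textstyle\sum_i\omega_i=1,\ \omega_i\ge\delta\ \ \forall i\Bigr\},\qquad \delta\in(0,1).
\]
Their proof, the simplest that we know of, follows the classical perturbation theory of strongly convex programs.
The utility is not strictly concave, so they first transform it into a strongly convex loss.
They then bound the Hessian of this loss from below, bound its mixed derivative from above, and combine the two bounds through a monotonicity inequality.

We show that these steps can be omitted.
Suppose that the optimizer moved much farther than the preference did.
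Then, in every coordinate where it moved appreciably, the unnormalized gradient would move the opposite way.
On a polytope, this pattern of signs already contradicts first-order optimality.
The idea of comparing signs with a limit vector comes from Stewart's work on weighted least squares~\cite{stewart}; Section~\ref{sec:related} gives further credit.
The contributions are as follows.
\begin{enumerate}
\item We prove uniqueness and Lipschitz continuity of $\bJ^\omega$ from one identity and one limit. Section~\ref{sec:proof} contains the entire proof.
\item The same proof gives a Lipschitz constant that stays bounded as $\tau\to0$ and has the optimal order in $\tau$ and $\delta$.
\item For completeness, we give short proofs, by known methods, of two companion statements in~\cite{kubo}: the extension to compact convex sets, with a smaller explicit constant, and coverage of the Pareto front.
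\end{enumerate}

\section{Preliminaries}

\subsection{Discounted MOMDP and its attainable set}
Let the state and action spaces be finite.
Fix a transition kernel $P$, an initial distribution $p_0$, a discount factor $\gamma\in(0,1)$ and rewards $\mathbf r(s,a)\in\mathbb R^m$.
A stationary randomized policy $\pi$ has the return vector
\[
\bJ(\pi):=\mathbb E_{\pi,p_0}\Bigl[\sum_{t\ge0}\gamma^t\mathbf r(s_t,a_t)\Bigr],
\]
and $\cJ$ denotes the set of all these vectors.
By the linear-programming description of discounted MDPs~\cite[Chapter~3]{altman}, $\cJ$ is the image of the polytope
\[
\Bigl\{\mu\ge0:\ \sum_a\mu(s,a)=(1-\gamma)p_0(s)+\gamma\sum_{s',a'}P(s\mid s',a')\mu(s',a')\ \ \forall s\Bigr\}
\]
under the linear map $\mu\mapsto(1-\gamma)^{-1}\sum_{s,a}\mu(s,a)\mathbf r(s,a)$.
Hence $\cJ$ is a polytope, that is, a nonempty compact set defined by finitely many inequalities $\langle\ba,\cdot\rangle\le\beta$ (an equation counts as two inequalities).
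This is also the starting point of~\cite{kubo}, and we use nothing else about the MOMDP.
Norms are Euclidean; any other norm changes only the constants.

\subsection{STCH scalarization and Pareto optimality}
Let $\Omega^m_{++}:=\bigcup_{\delta\in(0,1)}\Omega^m_\delta$.
Given a preference $\omega\in\Omega^m_{++}$, a smoothing parameter $\tau>0$ and a \emph{utopia point} $\bI$ (a componentwise upper bound for $\cJ$), the STCH utility is
\[
u(\bc,\omega):=-\tau\log\sum_{i=1}^m e^{\omega_i(I_i-c_i)/\tau}.
\]
It is smooth and concave in $\bc$.
Its gradient is a positive multiple of the vector $\bg$ with entries
\begin{equation}
\label{eq:g}
g_i:=\omega_i\,e^{\omega_i(I_i-c_i)/\tau}>0 .
\end{equation}
A point $\bc\in\cJ$ is \emph{Pareto optimal} if no other point of $\cJ$ is at least as large in every coordinate.
By compactness $u(\cdot,\omega)$ has a maximizer on $\cJ$.
Every maximizer is Pareto optimal, because $u(\cdot,\omega)$ increases strictly in each coordinate.

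\subsection{The preference-to-solution map}
The following theorem contains Proposition~2.1 and Theorem~2.3 of~\cite{kubo}.
Put $B:=\max_i\max_{\bc\in\cJ}(I_i-c_i)$.

\begin{theorem}[Uniqueness and Lipschitz continuity (proof in Section~\ref{sec:proof})]
\label{thm:main}
There is a constant $\kappa<\infty$, depending only on the polytope $\cJ$, with the following property.
For every $\tau>0$, utopia point $\bI$, $\delta\in(0,1)$ and $\omega,\omega'\in\Omega^m_\delta$, any maximizers $\bc$ of $u(\cdot,\omega)$ and $\bc'$ of $u(\cdot,\omega')$ on $\cJ$ satisfy
\begin{equation}
\label{eq:main}
\|\bc-\bc'\|\le\kappa\Bigl(\frac B\delta+\frac\tau{\delta^2}\Bigr)\|\omega-\omega'\|.
\end{equation}
In particular, each $\omega\in\Omega^m_{++}$ has a unique maximizer $\bJ^\omega$, and $\omega\mapsto\bJ^\omega$ is Lipschitz on $\Omega^m_\delta$.
\end{theorem}

Kubo et al.\ derive their theorem from a lemma about arbitrary compact convex sets~\cite[Lemma~B.1]{kubo}.
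They also show that every Pareto-optimal point is selected by some preference~\cite[Proposition~2.2]{kubo}.
We record both facts, although the proof of Theorem~\ref{thm:main} uses neither.

\begin{proposition}[Compact convex sets (proof in Appendix~\ref{app:convex})]
\label{prop:convex}
Replace $\cJ$ by any nonempty compact convex set on which $0\le b\le I_i-c_i\le B$ for all $i$.
Then~\eqref{eq:main} holds with $e^{(B-\delta b)/(2\tau)}$ in place of $\kappa$.
\end{proposition}

\begin{proposition}[Coverage (proof in Appendix~\ref{app:cover})]
\label{prop:cover}
Every Pareto-optimal point of the polytope $\cJ$ equals $\bJ^\omega$ for some $\omega\in\Omega^m_{++}$.
\end{proposition}

In this notation, the Lipschitz constant obtained in~\cite{kubo} is $(B+\tau)\delta^{-2}e^{(B-\delta b)/\tau}$.
Proposition~\ref{prop:convex} halves the exponent, and Theorem~\ref{thm:main} replaces the exponential by a constant of the polytope.

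\section{Sign Comparison along a Limiting Direction}
\label{sec:proof}

\subsection{Log-gradient formulation}
Call a tuple $(\tau,\bI,\delta,\omega,\omega',\bc,\bc')$ as in Theorem~\ref{thm:main} an \emph{instance}.
Let $\bg$ and $\bg'$ be the vectors~\eqref{eq:g} at $(\bc,\omega)$ and $(\bc',\omega')$, and put $\bd:=\bc'-\bc$.
Taking logarithms gives
\begin{equation}
\label{eq:log}
\frac{\tau}{\omega_i}\log\frac{g_i}{g_i'}=d_i+e_i,
\qquad
e_i:=\frac{(\omega_i-\omega_i')(I_i-c_i')+\tau\log(\omega_i/\omega_i')}{\omega_i}.
\end{equation}
Thus $g_i-g_i'$ has the sign of $d_i+e_i$.
Since $\log$ is $1/\delta$-Lipschitz on $[\delta,1]$, we have $\|\be\|\le(B/\delta+\tau/\delta^2)\|\omega-\omega'\|$.
It therefore suffices to find $\kappa$ such that $\|\bd\|\le\kappa\|\be\|$ for all instances on $\cJ$.

\subsection{From signs to the Lipschitz bound}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
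Suppose that no such $\kappa$ exists.
For each $n\ge1$ choose an instance with $\|\bd\|>n\|\be\|$; we suppress the index $n$.
Along a subsequence, $\bd/\|\bd\|$ converges to a unit vector $\bv$, and then $(\bd+\be)/\|\bd\|$ converges to $\bv$ too.
For all large $n$ in this subsequence, both of the following hold.

\emph{(Signs.)}
If $v_i\ne0$, then $d_i+e_i$ has the sign of $v_i$, and by~\eqref{eq:log} so does $g_i-g_i'$.
Hence
\[
\langle\bg,\bv\rangle>\langle\bg',\bv\rangle .
\]

\emph{(Optimality.)}
Let $\langle\ba,\cdot\rangle\le\beta$ be one of the finitely many inequalities defining $\cJ$.
If $\langle\ba,\bv\rangle>0$, then $\langle\ba,\bd\rangle>0$, so $\langle\ba,\bc\rangle<\langle\ba,\bc'\rangle\le\beta$ and the inequality is slack at $\bc$.
Therefore $\bc+t\bv\in\cJ$ for small $t>0$.
Symmetrically, $\bc'-t\bv\in\cJ$ for small $t>0$.
Since $\bc$ and $\bc'$ are maximizers,
\[
\langle\bg,\bv\rangle\le0\le\langle\bg',\bv\rangle .
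\]

The two displays contradict each other, which proves~\eqref{eq:main}.
Uniqueness is the case $\omega'=\omega$.
\end{proof}

\paragraph{Comparison with the strong-convexity proof.}
Both proofs use first-order optimality.
The proof in~\cite{kubo} tests it along the chord $\bd$.
The terms $(g_i-g_i')d_i$ can have either sign, so their sizes must be compared, and this is what requires the strong-convexity modulus and the mixed-derivative bound.
We test along $\bv$ instead.
Every coordinate that could have the wrong sign vanishes in $\bv$, so all the terms $(g_i-g_i')v_i$ are nonnegative and their sizes do not matter.
The argument does not even use the concavity of $u$.

\section{Analytical Examples}
\label{sec:examples}

Two examples with $m=3$ show that neither factor of the constant in~\eqref{eq:main} can be dispensed with.
In both, $\cJ$ is a segment, which is the attainable set of a MOMDP with one state and two actions.
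By concavity, a point of the segment is optimal if $\bg$ is orthogonal to the segment there.

\subsection{Dependence on the parameters}
Let $\cJ=\{(t,-t,0):|t|\le1\}$ and $\bI=(r,r,r)$ with $r\ge1$, so that $B=r+1\le2r$.
Take $\delta<1/3$ and $\omega=(\delta+h,\delta,1-2\delta-h)$ with $h\ge0$ small.
Solving $g_1=g_2$ gives
\[
t(h)=\frac{rh+\tau\log(1+h/\delta)}{2\delta+h}.
\]
The Lipschitz constant on $\Omega^3_\delta$ is therefore at least $t'(0)\ge\frac14(B/\delta+\tau/\delta^2)$.
For this fixed polytope, \eqref{eq:main} has the correct order in $B$, $\tau$ and $\delta$ simultaneously.

\subsection{Dependence on the polytope}
Put $\varepsilon:=e^{-1/(6\tau)}$ and $\mathbf p:=(\varepsilon-\varepsilon^2/2,\,-\varepsilon-\varepsilon^2/2,\,1)$.
Let $\cJ=\{-t\mathbf p:|t|\le1/2\}$ and $\bI=(2,2,1)$, so that $B\le3$.
For $\omega=(\frac13+h,\frac13-h,\frac13)$ and $\bc=-t\mathbf p$, set $H(t,h):=\varepsilon^2\langle\bg,\mathbf p\rangle$.
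At $(0,0)$ we have
\[
H=0,\qquad
\partial_tH=\frac{3+\varepsilon^2/2}{9\tau},\qquad
\partial_hH=\frac2\varepsilon\Bigl(1+\frac2{3\tau}\Bigr).
\]
By the implicit function theorem, the optimal $t(h)$ satisfies $|t'(0)|>3/\varepsilon$.
Since $\|\mathbf p\|\ge1$, the Lipschitz constant on $\Omega^3_{1/4}$ is at least $|t'(0)|/\sqrt2>e^{1/(6\tau)}$.
So any bound that ignores the shape of $\cJ$, as those of~\cite{kubo} and Proposition~\ref{prop:convex} do, must be exponential in $1/\tau$.

\section{Related Work}
\label{sec:related}

\paragraph{STCH and preference sweeping.}
STCH was introduced in~\cite{lin}, and Qiu et al.~\cite{qiu} used it to traverse the Pareto-optimal policies of a MOMDP.
The Lipschitz theorem is due to Kubo et al.~\cite{kubo}.
Li et al.~\cite{li} prove uniqueness and coverage under safety constraints.
Their attainable set is again a polytope, so Theorem~\ref{thm:main} applies to it.
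For the nonsmooth Tchebycheff scalarization, Jiang et al.~\cite{jiang} obtain Lipschitz dependence on the weights under constraint-qualification and second-order assumptions.
We are not aware of an earlier bound for STCH that remains finite as $\tau\to0$.

\paragraph{Sensitivity through curvature.}
If a loss is $\mu$-strongly convex and its gradient is $U$-Lipschitz in a parameter, then its minimizer over a closed convex set is $U/\mu$-Lipschitz in that parameter.
Versions of this principle appear in~\cite{dafermos,bonnans}, and a compact proof is in~\cite[Lemma~B.6]{mairal}.
Whichever version is used, one must first find a strongly convex transform of $u$ and estimate $\mu$ and $U$.
Appendix~B of~\cite{kubo} does this.
Our Appendix~\ref{app:convex} is a coordinatewise form of the same classical argument, whereas Section~\ref{sec:proof} is independent of it.

\paragraph{Sensitivity through signs.}
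Both steps of our proof have precedents.
Stewart~\cite{stewart} showed that weighted least-squares projections onto a subspace are bounded uniformly over positive diagonal weights.
Our step \emph{(Signs)} is his limit argument, applied to the identity~\eqref{eq:log}.
The step \emph{(Optimality)} uses the fact that a direction whose constraint signs conform to those of a chord is feasible, with opposite orientations, at the two ends of the chord.
This fact underlies the proximity theorems of Cook et al.~\cite{cook} and of Hochbaum and Shanthikumar~\cite{hochbaum}, who obtain such directions by decomposing the chord in a cone.
The closest analogue of the uniformity in $\tau$ is that best $\ell_p$-approximation is Lipschitz in the approximated point uniformly in $p$.
Berens et al.~\cite{berens} proved this for subspaces using Hoffman's error bounds, and Finzel and Li~\cite{finzel} extended it to polyhedra.
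What we add is that~\eqref{eq:log} turns a change of STCH preference into a question about signs, which one limiting direction settles without a decomposition or an error bound.
None of the results in this paragraph is invoked in our proofs.

\section{Conclusion and Future Work}
Uniqueness and Lipschitz continuity of the STCH return vector follow from the signs of a gradient difference and the finiteness of the constraints defining $\cJ$.
The resulting constant shows that, in a fixed tabular MOMDP, preference sweeping stays uniformly stable as the smoothing is reduced.

Two questions remain.
(i) How large can $\kappa$ be in terms of the rewards, the transitions and the discount factor?
(ii) Are the finite iterates of the policy-iteration method of~\cite{kubo} also Lipschitz in $\omega$ uniformly in $\tau$?

\appendix
\section*{APPENDIX}

\section{An explicit constant on compact convex sets}
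\label{app:convex}

\begin{proof}[Proof of Proposition~\ref{prop:convex}]
Define $\bg,\bg',\bd$ as in Section~\ref{sec:proof}.
Apply the mean value theorem to $(w,x)\mapsto we^{wx/\tau}$ between $(\omega_i',I_i-c_i')$ and $(\omega_i,I_i-c_i)$.
It gives a point $(w_i,x_i)\in[\delta,1]\times[b,B]$ such that
\[
\tau(g_i-g_i')d_i=E_i\,p_i(p_i+q_i),
\]
where $E_i:=e^{w_ix_i/\tau}$, $p_i:=w_id_i$ and $q_i:=(x_i+\tau/w_i)(\omega_i-\omega_i')$.
The segment from $\bc$ to $\bc'$ is feasible, so $\langle\bg,\bd\rangle\le0\le\langle\bg',\bd\rangle$, and hence $\sum_iE_ip_i(p_i+q_i)\le0$.
Since $2p(p+q)\ge p^2-q^2$ for all real $p,q$,
\[
\delta^2e^{\delta b/\tau}\|\bd\|^2
\le\sum_iE_ip_i^2
\le\sum_iE_iq_i^2
\le e^{B/\tau}\Bigl(B+\frac\tau\delta\Bigr)^2\|\omega-\omega'\|^2 .
\]
Taking square roots gives the claim.
\end{proof}

\section{Coverage of the Pareto front}
\label{app:cover}

We follow the construction in~\cite[Appendix~A]{kubo} and also normalize the weights to sum to one.

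\begin{proof}[Proof of Proposition~\ref{prop:cover}]
Let $\bc\in\cJ$ be Pareto optimal.

\emph{(A positive normal.)}
The convex cone $T:=\{t(\mathbf z-\bc):t\ge0,\ \mathbf z\in\cJ\}$ is finitely generated, hence closed.
By Pareto optimality it is disjoint from the probability simplex, which is compact and convex.
Strict separation gives a vector $\lambda$ with $\langle\lambda,\cdot\rangle\le0$ on $T$ and $\langle\lambda,\cdot\rangle>0$ on the simplex.
In particular, every $\lambda_i$ is positive.

\emph{(Matching the gradient.)}
Since $I_i\ge c_i$, the map $w\mapsto we^{w(I_i-c_i)/\tau}$ is an increasing homeomorphism of $[0,\infty)$.
Let $\omega_i(s)$ be the preimage of $s\lambda_i$.
The sum $\sum_i\omega_i(s)$ increases continuously from $0$ to $\infty$, so it equals $1$ for some $s>0$.
For this $\omega\in\Omega^m_{++}$, the vector~\eqref{eq:g} is $\bg=s\lambda$.
Hence $\langle\nabla u(\bc,\omega),\mathbf z-\bc\rangle\le0$ for all $\mathbf z\in\cJ$.
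By concavity $\bc$ is a maximizer, so $\bc=\bJ^\omega$.
\end{proof}

\section{Limitations}

(i) The sign argument shows that $\kappa$ exists but does not compute it.
Proposition~\ref{prop:convex} supplies an explicit constant when one is needed.

(ii) The sign argument needs finitely many constraints, which every tabular MOMDP provides.
Other compact convex sets are covered by Proposition~\ref{prop:convex}.

(iii) The results concern optimal return vectors.
We do not revisit the convergence rate of the algorithm in~\cite{kubo} or its deep implementations.

\end{document}
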